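# Zero-sum stochastic differential games with risk-sensitive cost and incomplete information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum games with long-run risk-sensitive cost for non-degenerate diffusions in $\mathbb R^d$ whose drift and running cost depend on a parameter known only to the maximizer. Both players control the drift, and neither sees the actions of the other. Assuming geometric stability and allowing private randomization, we prove that the game has a uniform value. It is the supremum of the principal eigenvalues of an explicit family of Isaacs operators, indexed by finitely supported probability measures on the compact parameter set. These eigenvalues also determine which bounded, parameter-dependent cost levels the minimizer can enforce. Without randomization the value may fail to exist. For finitely many parameters there is a saddle point, and the small-risk limit yields the Aumann–Maschler concavification formula for the ergodic risk-neutral game.

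## 1. Introduction

We consider a zero-sum game with long-run risk-sensitive cost in which one player knows the model and the other does not. The state is a non-degenerate diffusion, and both players act on its drift. The drift and the running cost depend on a *type* $k$, which is fixed for all time and known to the maximizer alone. The players observe the state, but neither the running cost nor each other's actions.

Biswas and Saha [8] solved the game with a single type, and they suggest viewing the maximizer as nature choosing the parameters of the model. On that reading it is natural to let nature hold parameters which the controller does not know. The minimizer must then learn from the state. The maximizer influences how much can be learnt, since one type may use its control to imitate another. For a compact set of types, and under geometric stability as in [8], we obtain the following.

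- *Value of the game.* If private randomization is allowed, the game has the uniform value $\sup_p\lambda(p)$. Here $p$ is a finitely supported probability measure on the types, and $\lambda(p)$ is the principal eigenvalue of a Hamilton–Jacobi–Isaacs (HJI) operator on $\mathbb R^d$. Its drift is the $p$-average of the drifts. Its potential is the $p$-average of the costs minus half the $p$-variance of the normalized drifts.
- *Enforceable costs.* For bounded $\alpha\ge0$, a single randomized control can hold every type $k$ down to the cost $\alpha(k)$ if and only if $\int\alpha\,dp\ge\lambda(p)$ for all $p$.
- *Role of randomization.* For the non-randomized feedback controls of [8] we compute the upper value, and also the lower value when there are finitely many types. The two can differ.
- *The ergodic game.* For finitely many types, the risk-neutral game with a prior of full support has a uniform value in randomized controls. It is the concave envelope of the value of the non-revealing game.

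Risk-sensitive control and games for diffusions with a known model are treated in [2, 3, 8, 15] and surveyed in [7]. The theory of long games with incomplete information begins with Aumann and Maschler [5]. Optimal strategies for the uninformed player come from Blackwell's approachability theorem [9], which Kohlberg [18] extended to games with signals. For finite risk-neutral stochastic games, see Shimkin and Shwartz [26] on approachability under a recurrence condition, and [23, 24] on the case where a single player controls the transitions. Cardaliaguet and Rainer [11] treat risk-neutral stochastic differential games with asymmetric information on a finite horizon. Unknown parameters also appear in risk-sensitive adaptive control without an opponent [13] and in deterministic minimax adaptive control. There, Rantzer's sufficient conditions [22] involve the mean and the squared difference of two linear models, a pattern that reappears in our operator. We know of no earlier formula for the value of the long-run risk-sensitive game against an informed opponent who controls the dynamics.

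The main difficulty is that the minimizer cannot compute likelihoods, since these depend on the hidden actions of every type. We replace them by observable scores, one for each type, which control the exponential cost of that type whatever it plays. The key point is that one supersolution of the averaged HJI equation can be decoupled into such scores without loss (Lemma 4.1).

Several ingredients are borrowed. The approximation by Dirichlet eigenvalues follows [6, 8]. The variance term is the one found in Hellinger integrals [17, Chapter IV]. We play in rounds, as in [26], and balance the scores by the exponential weights form of Blackwell's argument [12]. The resulting weights resemble the cost-biased estimates of [20]. Lemma 4.1 is related in spirit to continuation values in continuous-time games [25], and to the duality between information penalties and optimized estimators in online learning [21]. Randomization along fine time partitions appears in [10].

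Section 2 describes the game and states the results. Section 3 treats the eigenvalue problem and the strategies of the maximizer. Section 4 constructs the control of the minimizer and proves the risk-sensitive theorems. Section 5 deals with the ergodic game.

**Notation.** $B_R$ is the open ball of radius $R$ about $0$. The first exit time of the state from an open set $O$ is $\tau(O)$, and $\tau_R=\tau(B_R)$. Repeated coordinate indices $i,j$ are summed. We write $\langle p,\alpha\rangle=\sum_kp_k\alpha(k)$. All selectors are Borel, and they exist by the measurable maximum theorem [1, Chapter 18].

## 2. Settings and main results

The type space $\mathbb K$ and the action spaces $\mathbb U_1,\mathbb U_2$ are compact metric spaces. We are given drifts $b_k(x,u_1,u_2)\in\mathbb R^d$, costs $c_k(x,u_1,u_2)\ge0$ and a $d\times d$ matrix $\sigma(x)$. The following are assumed throughout.

- **(A1)** $b$ and $c$ are continuous in $(k,x,u_1,u_2)$. The functions $b,c,\sigma$ are locally Lipschitz in $x$, uniformly in the other variables.
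- **(A2)** $(b_k(x,u_1,u_2)\cdot x)^++\operatorname{trace}\sigma\sigma^{\mathsf T}(x)\le C_0(1+|x|^2)$ for some constant $C_0$.
- **(A3)** $a=\sigma\sigma^{\mathsf T}$ is positive definite at every point.

Let $\tilde{\mathbb U}_i$ be the set of probability measures on $\mathbb U_i$. We extend $b_k,c_k$ to $(u,\nu)\in\tilde{\mathbb U}_1\times\tilde{\mathbb U}_2$ by integrating against $u\otimes\nu$, and put
$$\mathcal L_k^{u,\nu}f=\tfrac12a^{ij}\partial_{ij}f+b_k(x,u,\nu)\cdot\nabla f .$$

**Condition 2.1.** There are $\mathcal V\in C^2(\mathbb R^d)$ with $\mathcal V\ge1$, constants $\gamma>0$ and $\kappa>1$, and a closed ball $\mathcal B$ about $0$ such that, for all $k,u,\nu$,
$$\mathcal L_k^{u,\nu}\mathcal V\le-\bigl(\gamma+\kappa\,c_k(x,u,\nu)\bigr)\mathcal V\qquad\text{outside }\mathcal B. \tag{2.1}$$

Each of the two stability hypotheses of [8], imposed uniformly in $k$, implies this condition.

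Let $\mathbb Q_x$ be the law under which $dX_t=\sigma(X_t)\,dW_t$, $X_0=x$, for a Wiener process $W$, and two *seeds* $\omega_1,\omega_2$ are uniform on $[0,1]$, independent of each other and of $X$. A *control* of player $i$ is a process $U^i_t=f_i(t,X_{\cdot\wedge t},\omega_i)$, where $f_i$ is Borel with values in $\tilde{\mathbb U}_i$. The controls that ignore the seed form the class $\mathfrak U_i$ used in [8].

Given $k,U^1,U^2$, the process
$$D^k_t=\exp\Bigl(\int_0^t\sigma^{-1}b_k\cdot dW_s-\frac12\int_0^t|\sigma^{-1}b_k|^2ds\Bigr),$$
with coefficients evaluated at $(X_s,U^1_s,U^2_s)$, is a martingale because (A2) excludes explosion. It is the density of a law $\mathbb P^k_x$ under which $X$ has drift $b_k(X,U^1,U^2)$. Set
$$J^k_T(x,U^1,U^2)=\frac1T\log\mathbb E^k_x\Bigl[e^{\int_0^Tc_k(X_s,U^1_s,U^2_s)\,ds}\Bigr].$$

Player 1, the minimizer, chooses one control $U^1$. Player 2 chooses a *strategy*, that is, a family of controls $\mathbf U^2=(U^{2,k})_{k\in\mathbb K}$. It is *stationary* if $U^{2,k}_t=v_k(X_t)$. The payoff is
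$$J_T(x,U^1,\mathbf U^2)=\sup_{k}J^k_T(x,U^1,U^{2,k}).$$
If $\mathbb K$ is finite and the type is drawn from a prior $\pi$ of full support, the Bayesian payoff $T^{-1}\log\sum_k\pi_k\mathbb E^k_x[e^{\int_0^Tc_k}]$ differs from $J_T$ by $O(1/T)$. All statements about $J_T$ therefore apply to it.

A control $U^1$ *guarantees* $\mu$ if $\limsup_T\sup_{\mathbf U^2}J_T\le\mu$ for every $x$. A strategy $\mathbf U^2$ guarantees $\mu$ if $\liminf_T\inf_{U^1}J_T\ge\mu$ for every $x$. A number is the *uniform value* if each player can guarantee it up to any $\varepsilon>0$. A control or strategy that guarantees it exactly is *optimal*. The uniform value is the limit of the upper and lower finite horizon values. It is also the value for the payoff $\mathcal E_x=\limsup_TJ_T$, for which an optimal pair is a saddle point.

Let $\mathcal P$ be the set of finitely supported probability measures on $\mathbb K$. For $p\in\mathcal P$ and $\boldsymbol\nu=(\nu_k)_{k\in\operatorname{supp}p}$ with $\nu_k\in\tilde{\mathbb U}_2$, define the following functions of $(x,u,\boldsymbol\nu)$:
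$$b^p=\sum_kp_kb_k(x,u,\nu_k),\qquad c^p=\sum_kp_kc_k(x,u,\nu_k),$$
$$I^p=\sum_kp_k\bigl|\sigma^{-1}(x)\bigl(b_k(x,u,\nu_k)-b^p\bigr)\bigr|^2 .$$
The quantity $I^p$ measures the rate at which the state reveals the type. Put
$$\mathcal A_p^{u,\boldsymbol\nu}f=\tfrac12a^{ij}\partial_{ij}f+b^p\cdot\nabla f+\bigl(c^p-\tfrac12I^p\bigr)f,$$
$$F_pf=\max_{\boldsymbol\nu}\min_u\mathcal A_p^{u,\boldsymbol\nu}f,\qquad F^+_pf=\min_u\max_{\boldsymbol\nu}\mathcal A_p^{u,\boldsymbol\nu}f .$$
Following [6], the principal eigenvalue of $F_p$ is
$$\lambda(p)=\inf\{\mu:\ F_pf\le\mu f\ \text{ for some positive } f\in C^2(\mathbb R^d)\}. \tag{2.2}$$
We define $\lambda^+(p)$ from $F_p^+$ in the same way. For $p=\delta_k$, both operators reduce to the HJI operator of [8] for the type $k$.

**Theorem 2.1.** *Assume Condition 2.1. For each $p\in\mathcal P$ there is a positive $V_p\in C^2(\mathbb R^d)$ with*
$$\max_{\boldsymbol\nu}\min_u\Bigl(\tfrac12a^{ij}\partial_{ij}V_p+b^p\cdot\nabla V_p+\bigl(c^p-\tfrac12I^p\bigr)V_p\Bigr)=\lambda(p)V_p,\qquad V_p(0)=1, \tag{2.3}$$
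*such that the following hold.*

*(i) The game has the uniform value $\Lambda=\sup_{p\in\mathcal P}\lambda(p)\in[0,\infty)$, and player 1 has an optimal control.*

*(ii) If $\lambda(p)\ge0$, every outer maximizing selector of (2.3) is a stationary strategy that guarantees $\lambda(p)$, however the types outside $\operatorname{supp}p$ play. If $\mathbb K$ is finite, the supremum in (i) is attained, so there is a saddle point in which player 2 is stationary.*

*(iii) For bounded $\alpha:\mathbb K\to[0,\infty)$ the following are equivalent.*

- *(a) There are $x$ and $U^1$ such that $\limsup_TJ^k_T(x,U^1,U^2)\le\alpha(k)$ for all $k$ and $U^2$.*
- *(b) $\langle p,\alpha\rangle\ge\lambda(p)$ for all $p\in\mathcal P$.*
- *(c) There is $U^1$ such that $\limsup_T\sup_{k,U^2}\bigl(J^k_T(x,U^1,U^2)-\alpha(k)\bigr)\le0$ for all $x$.*

**Corollary 2.1.** *Suppose the coefficients depend on a pair $(k,l)$ drawn from a finitely supported prior, where player 2 knows $k$ and player 1 knows $l$. Assume (A1)–(A3) and Condition 2.1 for this family of coefficients. Then the Bayesian risk-sensitive game has the uniform value $\max_l\Lambda_l$. Here $\Lambda_l$ is the value in Theorem 2.1 for the pairs of positive probability with second coordinate $l$.*

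By contrast, risk-neutral repeated games with private information on both sides need not have a uniform value [5]. The next result describes what happens without the seeds.

**Theorem 2.2.** *Assume Condition 2.1, and restrict the players to controls in $\mathfrak U_1$ and $\mathfrak U_2$. For every $x$,*
$$\inf_{U^1}\sup_{\mathbf U^2}\mathcal E_x=\sup_{p\in\mathcal P}\lambda^+(p).$$
*If $\mathbb K$ is finite, then also $\sup_{\mathbf U^2}\inf_{U^1}\mathcal E_x=\Lambda$.*

If $b_k=b'(x,u_1)+b''_k(x,u_2)$, then $I^p$ does not depend on $u$, and the minimax theorem gives $\lambda^+=\lambda$. In general the two values differ. In the examples below the constant function $1$ is an eigenfunction with a nonnegative eigenvalue, which is then principal by Lemma 3.3. Condition 2.1 holds in both with $\mathcal V=e^{|x|^2/2}$.

**Example 2.1.** Let $d=1$, $\sigma=1$, $\mathbb K=\mathbb U_1=\mathbb U_2=\{-1,1\}$, and
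$$b_k=-x+u_1u_2,\qquad c_k=2+(k+u_1)u_2 .$$
Identify a relaxed action with its mean, and denote $p$-averages by bars. Then
$$\min_u\bigl(c^p-\tfrac12I^p\bigr)=2+\bar k\bar\nu-|\bar\nu|+\operatorname{Cov}_p(k,\nu_k)-\tfrac12\operatorname{Var}_p(\nu_k)\le2+\tfrac12\operatorname{Var}_p(k)\le\tfrac52 .$$
Equality holds for uniform $p$ and $\nu_k=k$. Thus $\Lambda=5/2$, whereas each game with known type has value $2$. For uniform $p$, the choices $\nu_k=k$ and $\nu_k=\operatorname{sgn}u$ give
$$\lambda^+(p)\ge\min_{|u|\le1}\max\{3-u^2/2,\ 2+|u|\}=1+\sqrt3>\tfrac52 .$$
So this game has no value in the feedback controls of [8].

For the ergodic game, let $\mathbb K$ be finite. Put $A^k_T=T^{-1}\mathbb E_x^k\int_0^Tc_k\,ds$, so that the payoff under a prior $\pi$ is $\sum_k\pi_kA^k_T$. Guarantees and the uniform value are defined as before. Let
$$\mathcal N(x,p)=\{\boldsymbol\nu:\ b_k(x,u,\nu_k)=b_l(x,u,\nu_l)\ \text{ for all }u\text{ and all }k,l\in\operatorname{supp}p\}.$$
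A stationary strategy $v$ is *non-revealing at $p$* if $v(x)\in\mathcal N(x,p)$ for all $x$. Define
$$\lambda_0(p)=\sup_{v\text{ non-revealing at }p}\ \inf_{U^1}\ \liminf_{T\to\infty}\sum_kp_kA^k_T(x,U^1,v_k),$$
with $\sup\emptyset=-\infty$. For $\theta\in(0,1]$, let $\theta\lambda_\theta(p)$ be the eigenvalue (2.2) for the costs $\theta c_k$. The smallest concave majorant of a function on the simplex $\mathcal P$ is denoted by $\operatorname{Cav}$.

**Theorem 2.3.** *Assume Condition 2.1 and let $\mathbb K$ be finite. Then $\lambda_0(p)$ does not depend on $x$, and $\lambda_\theta(p)\downarrow\lambda_0(p)$ as $\theta\downarrow0$ whenever $\lambda_0(p)>-\infty$. For every prior $\pi$ of full support, the ergodic game has the uniform value*
$$\operatorname{Cav}\lambda_0(\pi)=\lim_{\theta\downarrow0}\operatorname{Cav}\lambda_\theta(\pi),$$
*and both players can guarantee it exactly.*

**Example 2.2.** Let $\mathbb K$ and $\mathbb U_1$ be finite, let $\mathbb U_2$ be the standard basis of $\mathbb R^d$, and take $\sigma=\mathrm{Id}$ and $b_k=-x+u_2$. Let $c_k$ be given by a nonnegative matrix $M^k$. The state is then a noisy record of the actions of player 2, and
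$$\lambda_\theta(p)=\max_{\boldsymbol\nu}\min_u\sum_kp_k\Bigl(u^{\mathsf T}M^k\nu_k-\frac1{2\theta}|\nu_k-\bar\nu|^2\Bigr).$$
Its limit $\lambda_0(p)$ is the value of the matrix game $\sum_kp_kM^k$. Thus Theorem 2.3 gives the classical formula of [5].

## 3. An eigenvalue problem

Condition 2.1 is assumed from now on. In this section and in the lemmas of Section 4, $(F,\lambda)$ stands for either $(F_p,\lambda)$ or $(F_p^+,\lambda^+)$.

A *response* is a Borel map $v(x,u)=(v_k(x,u))_k$. When $F=F_p$ we require that it does not depend on $u$. In both cases $Ff\ge\min_u\mathcal A_p^{u,v(x,u)}f$ for every response, with the minimum read as an infimum, and a maximizing selector for $f$ gives equality.

Ellipticity and homogeneity give the following fact for positive $C^2$ functions:
$$\text{if }f/g\text{ has a local maximum at }x_0,\text{ then }Ff/f\le Fg/g\text{ at }x_0. \tag{3.1}$$

**Lemma 3.1.** *There are $C^2$ functions $1\le G\le\widehat G$, with $\widehat G/G\to\infty$ at infinity, and constants $\beta,\gamma_1>0$ such that*
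$$(\mathcal L^{u,\nu}_k+c_k)G\le\beta\mathbf 1_{\mathcal B}-\gamma_1G,\qquad(\mathcal L^{u,\nu}_k+c_k)\widehat G\le\beta\mathbf 1_{\mathcal B} \tag{3.2}$$
*for all $k,u,\nu$. The same inequalities hold with $\mathcal A_p^{u,\boldsymbol\nu}$ in place of $\mathcal L_k^{u,\nu}+c_k$.*

*Proof.* Write $\mathcal L=\mathcal L_k^{u,\nu}$. The map $h\mapsto e^{-h}\mathcal Le^h=\mathcal Lh+\frac12|\sigma^{\mathsf T}\nabla h|^2$ is convex and vanishes at $0$. By (A2), $\mathcal L(1+|x|^2)\le2C_0(1+|x|^2)$. Take
$$G=\mathcal V^{1/\kappa},\qquad\widehat G=G\,(1+|x|^2)^s,\qquad\gamma_1=\gamma/\kappa,$$
where $0<s\le1-1/\kappa$ and $2sC_0\le\gamma_1$. Convexity and (2.1) give (3.2) outside $\mathcal B$, and a large $\beta$ gives it inside. For the last assertion, average over $k$ and use $I^p\ge0$. ∎

**Lemma 3.2.** *For $p\in\mathcal P$ and $n\ge2$ there are $\mu_n\in\mathbb R$ and $\varphi_n\in C^2(B_n)\cap C(\bar B_n)$ with*
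$$F\varphi_n=\mu_n\varphi_n\ \text{ and }\ \varphi_n>0\ \text{ in }B_n,\qquad\varphi_n=0\ \text{ on }\partial B_n,\qquad\varphi_n(0)=1.$$
*Moreover:*

*(a) $\mu_n\to\lambda(p)$, and $\lambda$ is bounded on $\mathcal P$.*

*(b) A subsequence of $(\varphi_n)$ converges in $C^2_{\rm loc}$ to a positive solution $V_p$ of $FV_p=\lambda(p)V_p$. On each ball, $1/V_p$ and the $C^{2,1/2}$ norm of $V_p$ are bounded uniformly in $p$.*

*(c) If $\lambda(p)\ge0$, then $V_p\le(\max_{\mathcal B}V_p)\,G$.*

*Proof.* On a ball, a uniformly elliptic Isaacs operator with uniformly Lipschitz coefficients has a positive Dirichlet eigenfunction in the viscosity sense, with Hölder continuous gradient [4, Theorem 2.2]. Since $F$ is linear in the Hessian, Schauder theory makes this function $C^2$ in the interior, as in [8, Lemma 4.1].

Apply (3.1) to $\varphi_n/f$, where $f$ is any supersolution in (2.2). This gives $\mu_n\le\lambda(p)$. Also $\lambda(p)\le\beta$, since $FG\le\beta G$.

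For a lower bound, put $r=1-|x|^2$. In $B_1$, a direct computation gives
$$F(r^2)\ge C^{-1}(1-r)-Cr-Cr^2\ge-C'r^2,$$
with constants independent of $p$. Applying (3.1) to $r^2/\varphi_n$ gives $\mu_n\ge-C'$.

After inserting selectors, $\varphi_n$ solves a linear equation whose coefficients are locally bounded uniformly in $n$ and $p$. Harnack's inequality and the interior $W^{2,q}$ estimates [16, Corollary 9.25 and Theorem 9.11] give local bounds for $1/\varphi_n$ and for $\varphi_n$ in $C^{1,1/2}$. The lower order part of $F\varphi_n$ is then locally bounded in $C^{1/2}$, and the Schauder estimates give local $C^{2,1/2}$ bounds. Every subsequential limit $(V,\mu)$ satisfies $FV=\mu V$ and $V>0$, so $\mu\ge\lambda(p)$. This proves (a) and (b).

If $\lambda(p)\ge0$, then $\mu_n>-\gamma_1$ for large $n$. By (3.1) and (3.2), $\varphi_n/G$ attains its maximum in $\mathcal B$. Letting $n\to\infty$ gives (c). ∎

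Call $(O,\varphi)$ a *$\mu$-subsolution for the response $v$* if $O$ is bounded and open, $\varphi\in C^2(O)\cap C(\bar O)$ is positive in $O$ and zero on $\partial O$, and
$$\mathcal A_p^{u,v(x,u)}\varphi\ge\mu\varphi\qquad\text{in }O,\text{ for all }u .$$

**Lemma 3.3.** *Let $V\in C^2(\mathbb R^d)$ satisfy $0<V\le CG$ and $FV\ge\mu V$, with $\mu\ge0$. Let $v$ be a maximizing selector for $V$. Then for every $x$ and $\varepsilon>0$ there is a $(\mu-\varepsilon)$-subsolution $(O,\varphi)$ for $v$ with $x\in O$, and $\lambda(p)\ge\mu$. In particular:*

*(a) $\lambda(\delta_k)\ge0$ for every $k$.*

*(b) If $\mathbb K$ is finite, $p_n\to p$ and $\lambda(p_n)\ge0$, then $\lambda(p)\ge\limsup_n\lambda(p_n)$.*

*Proof.* Let $\varphi=V-\delta\widehat G$ and $O=\{\varphi>0\}$. This set is bounded because $\widehat G/G\to\infty$. For small $\delta>0$ it contains $x$, and $\delta\beta\le\varepsilon\varphi$ on $\mathcal B$. Hence, in $O$,
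$$\mathcal A_p^{u,v}\varphi\ge\mu V-\delta\beta\mathbf 1_{\mathcal B}\ge(\mu-\varepsilon)\varphi .$$
By (3.1), $\lambda(p)\ge\mu-\varepsilon$.

For (a), take $V=1$ and $\mu=0$. For (b), Lemma 3.2 gives a subsequence along which $\lambda(p_n)$ tends to its upper limit $\mu$ and $V_{p_n}\to V$ in $C^2_{\rm loc}$, with $0<V\le CG$. The operator depends continuously on $p$, so $V$ is an eigenfunction for $p$ with eigenvalue $\mu$. ∎

The next lemma turns subsolutions into lower bounds for the game. It also shows where $I^p$ comes from.

**Lemma 3.4.** *Let $(O,\varphi)$ be a $\mu$-subsolution for $v$. Let $U^1$ be a control, with $U^1\in\mathfrak U_1$ if $v$ depends on $u$. Put $U^{2,k}_t=v_k(X_t,U^1_t)$. Then, for $x\in O$,*
$$\sum_kp_kJ^k_T(x,U^1,U^{2,k})\ge\mu+\frac1T\log\frac{\varphi(x)}{\|\varphi\|_\infty}.$$

*Proof.* Let $\tau=\tau(O)$, and let $D^p$ be the Girsanov density for the drift $b^p$ along these controls. Since $\sum_kp_k|\sigma^{-1}b_k|^2=|\sigma^{-1}b^p|^2+I^p$, we have
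$$\Pi_t:=\prod_k\Bigl(D^k_te^{\int_0^tc_k\,ds}\Bigr)^{p_k}=D^p_t\,e^{\int_0^t(c^p-\frac12I^p)\,ds}.$$
By Itô's formula, $e^{\int_0^t(c^p-I^p/2-\mu)ds}\varphi(X_t)$, stopped at $T\wedge\tau$, is a bounded submartingale under $D^p_{T\wedge\tau}\,d\mathbb Q_x$. Since $\varphi$ vanishes on $\partial O$, Hölder's inequality gives
$$e^{\mu T}\varphi(x)\le\|\varphi\|_\infty\,\mathbb E^{\mathbb Q}_x[\Pi_T]\le\|\varphi\|_\infty\prod_k\Bigl(\mathbb E^k_x\,e^{\int_0^Tc_k\,ds}\Bigr)^{p_k}.$$
Take logarithms. ∎

## 4. Proofs of Theorems 2.1 and 2.2

We first decouple the HJI operator into separate inequalities, one for each type.

**Lemma 4.1.** *Let $p\in\mathcal P$, let $\Psi\in C^2(\mathbb R^d)$ be positive, and put $q=\nabla\log\Psi$. There are a Borel family $(\rho_x)$ of probability measures on $\tilde{\mathbb U}_1$ and Borel functions $z_k(x,u)\in\mathbb R^d$, $h_k(x)\in\mathbb R$, for $k\in\operatorname{supp}p$, with the following properties. Setting*
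$$g_k(x,u,\nu)=b_k(x,u,\nu)\cdot z_k(x,u)+c_k(x,u,\nu)+\tfrac12|\sigma^{\mathsf T}z_k(x,u)|^2,$$
*we have*
$$\sum_kp_kz_k(x,u)=q(x), \tag{4.1}$$
$$\max_{\nu\in\tilde{\mathbb U}_2}\int g_k(x,u,\nu)\,\rho_x(du)=h_k(x), \tag{4.2}$$
$$\tfrac12a^{ij}\partial_{ij}\log\Psi+\sum_kp_kh_k=F\Psi/\Psi. \tag{4.3}$$
*On each ball, $z_k-q$ is bounded independently of $p$ and $\Psi$. If $F=F^+_p$, the $\rho_x$ are Dirac measures.*

*Proof.* Put $f(x,u,\boldsymbol\nu)=b^p\cdot q+c^p-\frac12I^p+\frac12|\sigma^{\mathsf T}q|^2$, so that
$$\mathcal A_p^{u,\boldsymbol\nu}\Psi/\Psi=\tfrac12a^{ij}\partial_{ij}\log\Psi+f .$$
The function $f$ is continuous, and it is concave in $\boldsymbol\nu$. The minimax theorem [14] gives
$$\max_{\boldsymbol\nu}\min_uf=\min_\rho\max_{\boldsymbol\nu}\int f\,\rho(du).$$
Let $\rho_x$ be a minimizing selector on the right. For $F^+_p$, minimize over Dirac measures only. Let $\boldsymbol\nu^*(x)$ maximize $\int f\,d\rho_x$.

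Write $y_k(\boldsymbol\nu)=\sigma^{-1}\bigl(b_k(x,u,\nu_k)-b^p(x,u,\boldsymbol\nu)\bigr)$ and $y_k^*=y_k(\boldsymbol\nu^*)$. Define $z_k$ and $h_k$ by
$$\sigma^{\mathsf T}z_k=\sigma^{\mathsf T}q-y^*_k,\qquad h_k(x)=\int g_k(x,u,\nu_k^*(x))\,\rho_x(du).$$
The bound on $z_k-q$ is clear, and (4.1) holds because $\sum_kp_ky_k^*=0$. For the same reason,
$$\sum_kp_k\,b_k\cdot z_k=b^p\cdot q-\sum_kp_k\,y_k(\boldsymbol\nu)\cdot y_k^*,\qquad\sum_kp_k|\sigma^{\mathsf T}z_k|^2=|\sigma^{\mathsf T}q|^2+\sum_kp_k|y_k^*|^2 .$$
Since $I^p=\sum_kp_k|y_k(\boldsymbol\nu)|^2$, we obtain
$$\sum_kp_kg_k(x,u,\nu_k)=f(x,u,\boldsymbol\nu)+\tfrac12\sum_kp_k|y_k(\boldsymbol\nu)-y^*_k|^2. \tag{4.4}$$
Taking $\boldsymbol\nu=\boldsymbol\nu^*$ and integrating against $\rho_x$ gives (4.3).

Let $\Phi(\boldsymbol\nu)$ be the $\rho_x$-integral of the left side of (4.4). Put $\boldsymbol\nu^t=(1-t)\boldsymbol\nu^*+t\boldsymbol\nu$. Both $\Phi$ and $y_k$ are affine in $\boldsymbol\nu$. Thus (4.4) and the maximality of $\boldsymbol\nu^*$ give
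$$t\bigl(\Phi(\boldsymbol\nu)-\Phi(\boldsymbol\nu^*)\bigr)=\Phi(\boldsymbol\nu^t)-\Phi(\boldsymbol\nu^*)\le Ct^2,\qquad0<t\le1 .$$
Hence $\boldsymbol\nu^*$ maximizes $\Phi$. Each term of $\Phi$ involves only one $\nu_k$, and (4.2) follows. ∎

For the next two lemmas, fix $\varepsilon\in(0,1)$ and a bounded $\alpha\ge0$ with $\langle p,\alpha\rangle\ge\lambda(p)$ for all $p\in\mathcal P$. Put
$$Z^k_t=G(X_t)\exp\int_0^t\bigl(c_k(X_s,U^1_s,U^2_s)-\alpha(k)-4\varepsilon\bigr)ds .$$
We first construct one round of play.

**Lemma 4.2.** *There are constants $R$, $L$ and $M\ge2$ with $\mathcal B\subset B_R$, a finite set $N\subset\mathbb K$, and a map $k\mapsto\hat k$ from $\mathbb K$ to $N$ with the following property. Let $\tau=\tau_R\wedge L$. For every $p$ with support $N$ there are a control $U^{1,p}$ and a Borel function $\xi=(\xi_l)_{l\in N}$ of $(X_{\cdot\wedge\tau},\omega_1)$ such that*
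$$\max_l|\xi_l|\le M\quad\text{and}\quad\langle p,\xi\rangle\le-2\qquad\text{identically}, \tag{4.5}$$
*and, when player 1 uses $U^{1,p}$,*
$$\mathbb E^k_x\bigl[Z^k_\tau\,e^{-\xi_{\hat k}}\bigr]\le G(x)\qquad\text{for all }x\in\mathcal B,\ k\in\mathbb K\text{ and }U^2. \tag{4.6}$$
*In the case of $(F^+_p,\lambda^+)$ no seed is used.*

*Proof.* **Step 1: the constants.** By Lemma 3.2 we can choose $\delta>0$ with $\delta\beta\le\varepsilon\min_{\mathcal B}V_p$ for all $p\in\mathcal P$. Let $\Psi_p=V_p+\delta\widehat G$. By (3.2) and $\alpha\ge0$,
$$F\Psi_p\le(\lambda(p)+\varepsilon)V_p\le(\langle p,\alpha\rangle+\varepsilon)\Psi_p. \tag{4.7}$$
Put $\psi_p=\log(\Psi_p/G)$ and $A=\sup_p\max_{\mathcal B}\psi_p<\infty$. We have $\psi_p\ge\log(\delta\widehat G/G)\ge\log\delta$. So we can fix $R$, with $\mathcal B\subset B_R$, and $L$ such that
$$\psi_p\ge A+3\ \text{ on }\partial B_R\text{ for all }p,\qquad\varepsilon L\ge A-\log\delta+3. \tag{4.8}$$

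Apply Lemma 4.1 to $\Psi_p$. On $\bar B_R$, the functions $z_l,g_l,h_l$ are bounded by a constant $C_1$ independent of $p\in\mathcal P$. By uniform continuity of $b,c$ and boundedness of $\alpha$, there are a finite $N$ and a map $k\mapsto\hat k\in N$ with
$$C_1|b_k-b_{\hat k}|+|c_k-c_{\hat k}|+|\alpha(k)-\alpha(\hat k)|\le2\varepsilon\qquad\text{on }\bar B_R\times\tilde{\mathbb U}_1\times\tilde{\mathbb U}_2. \tag{4.9}$$
Below, $C$ denotes constants that do not depend on $p,k,U^2$, on $x\in\mathcal B$, or on the numbers $\Delta$ and $M$ still to be chosen.

**Step 2: the control and the scores.** Let $p$ have support $N$. Take a Borel map $\mathsf u(x,\cdot)$ that sends Lebesgue measure on $[0,1]$ to $\rho_x$. Generate independent uniform variables $\vartheta_0,\vartheta_1,\dots$ from $\omega_1$. For a mesh $\Delta\in(0,1]$, set
$$U^{1,p}_t=\mathsf u(X_t,\vartheta_{\lfloor t/\Delta\rfloor}).$$
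For Dirac measures we take $\mathsf u$ independent of its second argument. For $l\in N$ define
$$\zeta_l=-\int_0^\tau z_l(X_t,U^{1,p}_t)\cdot dX_t+\int_0^\tau\bigl(h_l(X_t)-\alpha(l)-2\varepsilon\bigr)dt+\log\frac{G(X_\tau)}{G(X_0)} .$$

The stochastic integral has a Borel version that is valid for all $x$. Indeed, it is the $L^2(\mathbb Q_x)$ limit of the elementary integrals obtained by averaging the integrand over the preceding dyadic interval, and a rapidly convergent subsequence can be chosen measurably in $x=X_0$. Thus player 1 can compute $\zeta$ without knowing $k$ or $U^2$.

By (4.1), Itô's formula for $\log\Psi_p$, (4.3) and (4.7), almost surely
$$\langle p,\zeta\rangle\le\psi_p(X_0)-\psi_p(X_\tau)-\varepsilon\tau\le-3. \tag{4.10}$$
The last inequality uses the first part of (4.8) if $\tau=\tau_R$, and the second part if $\tau=L$.

**Step 3: the scores control the cost.** Fix $k$ and $U^2$, and let $l=\hat k$. Let $\mathcal M$ be the stochastic exponential of $\int(\sigma^{-1}b_k+\sigma^{\mathsf T}z_l)\cdot dW$ at time $\tau$. Under $\mathbb Q_x$ it has mean $1$ and $L^2$ norm at most $C$. Completing the square gives
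$$\frac{D^k_\tau Z^k_\tau e^{-\zeta_l}}{G(x)}=\mathcal M\exp\int_0^\tau\Bigl(b_k\cdot z_l+c_k+\tfrac12|\sigma^{\mathsf T}z_l|^2-h_l+\alpha(l)-\alpha(k)-2\varepsilon\Bigr)dt .$$
By (4.9) and (4.2), the right side is at most $\mathcal Me^\Gamma$, where
$$\Gamma=\int_0^\tau\Bigl(g_l(X_t,U^{1,p}_t,U^2_t)-\int g_l(X_t,u,U^2_t)\,\rho_{X_t}(du)\Bigr)dt .$$

Under $\mathbb Q_x$, the pair $(X,\omega_2)$ determines $\tau$ and $U^2$ and is independent of the $\vartheta_m$. Given this pair, $\Gamma$ is a sum of at most $L/\Delta+1$ independent centered variables, each bounded by $2C_1\Delta$. Hence $\mathbb E_x^{\mathbb Q}\Gamma^2\le C\Delta$. Also $|\Gamma|\le2C_1L$. The Cauchy–Schwarz inequality now gives $\mathbb E_x^{\mathbb Q}[\mathcal Me^\Gamma]\le1+C\sqrt\Delta$. Fix $\Delta$ so small that
$$\mathbb E^k_x\bigl[Z^k_\tau e^{-\zeta_{\hat k}}\bigr]\le2G(x). \tag{4.11}$$

**Step 4: truncation.** On the event
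$$E=\{\max_l|\zeta_l|\le M-1,\ \langle p,\zeta\rangle\le-3\}$$
put $\xi_l=\zeta_l+1$. Off $E$, put $\xi_l=-2$ for all $l$. Then (4.5) holds.

We have $\mathbb E^k_x|\zeta_l|\le C$, so (4.10) and Markov's inequality give $\mathbb P^k_x(E^c)\le C/M$. Since $Z^k_\tau\le C$, (4.11) yields
$$\mathbb E^k_x\bigl[Z^k_\tau e^{-\xi_{\hat k}}\bigr]\le2e^{-1}G(x)+C/M .$$
As $G\ge1$, this is at most $G(x)$ for large $M$. ∎

We shall restart controls at stopping times, always with a fresh independent part of $\omega_1$. Condition on the past of $X$, on $\omega_2$ and on the parts of $\omega_1$ already used. By the strong Markov property under $\mathbb Q_x$, the shifted path has the driftless law started from the current state. The shifted $U^2$ is again a control, and the densities $D^k$ factorize. Therefore estimates that are uniform in $U^2$, such as (4.6), also hold conditionally after a restart.

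**Lemma 4.3.** *There are a control $U^1$ and a constant $C_\varepsilon\ge1$ such that*
$$\mathbb E^k_x[Z^k_T]\le C_\varepsilon G(x)\qquad\text{for all }T,\ x,\ k\text{ and }U^2 .$$
*In the case of $(F^+_p,\lambda^+)$ one can take $U^1\in\mathfrak U_1$.*

*Proof.* Let $t_0=0$ and
$$s_n=\inf\{t\ge t_{n-1}:X_t\in\mathcal B\},\qquad t_n=(s_n+L)\wedge\inf\{t\ge s_n:|X_t|\ge R\}.$$
The $n$th round is $[s_n,t_n)$. Each round either lasts for time $L$ or crosses from $\mathcal B$ to $\partial B_R$. By continuity of paths, only finitely many rounds start in a bounded time interval. Between rounds player 1 uses a fixed action.

Fix a finite set of probability vectors with support $N$ that is $1/M$-dense, in the $\ell^1$ norm, in the simplex over $N$. Let $\eta=M^{-2}$ and $S_0=0\in\mathbb R^N$. At time $s_n$, player 1 forms the weights
$$w_{n,l}=\frac{e^{\eta S_{n-1,l}}}{\sum_{m\in N}e^{\eta S_{n-1,m}}}$$
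and takes the first vector $p$ of the finite set within $1/M$ of $w_n$. During the round this player uses $U^{1,p}$. At its end the score $\xi_n$ of Lemma 4.2 is computed, and $S_n=S_{n-1}+\xi_n$.

By (4.5), $\langle w_n,\xi_n\rangle\le-1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\sum_lw_{n,l}\,e^{\eta\xi_{n,l}}\le1-\eta+\eta^2M^2=1 .$$
So $\sum_le^{\eta S_{n,l}}$ is nonincreasing in $n$. On every path, therefore,
$$S_{n,l}\le M^2\log|N|\qquad\text{for all }n\text{ and }l. \tag{4.12}$$

Fix $T$. Let $n(T)$ be the number of rounds with $s_n<T$, and put
$$T^*=T\vee t_{n(T)},\qquad Y_n=Z^k_{t_n\wedge T^*}\exp\bigl(-S_{n\wedge n(T),\hat k}\bigr).$$
We claim that $\mathbb E^k_xY_n\le\mathbb E^k_xY_{n-1}$. On $\{t_{n-1}\ge T\}$ we have $Y_n=Y_{n-1}$. On $\{t_{n-1}<T\}$, the process $Z^k$ is a supermartingale from $t_{n-1}$ to $s_n\wedge T$, by (3.2) and $\alpha\ge0$. If $s_n<T$, we then apply (4.6) to the $n$th round. This proves the claim.

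Fatou's lemma and (4.12) give $\mathbb E^k_x[Z^k_{T^*}]\le|N|^{M^2}G(x)$. If $T^*>T$, then $X_T\in\bar B_R$ and $T^*-T\le L$. Hence in all cases
$$Z^k_T\le e^{L(\|\alpha\|_\infty+4)}\Bigl(\max_{\bar B_R}G\Bigr)Z^k_{T^*},$$
which completes the proof. ∎

**Proof of Theorem 2.1.** Take $V_p$ from Lemma 3.2. We begin with (iii), where (c)⇒(a) is clear.

Assume (a). Apply Lemma 3.4 to $(B_n,\varphi_n)$ and an outer maximizing selector, with $n$ so large that $x\in B_n$. This gives $\mu_n\le\langle p,\alpha\rangle$. Letting $n\to\infty$ proves (b).

Assume (b). Let $U^{1,n}$ and $C_n$ be given by Lemma 4.3 for $\varepsilon_n=1/(n+1)$. Player 1 uses $U^{1,1},U^{1,2},\dots$ on consecutive blocks of lengths
$$T_n=n(1+\log C_n+\log C_{n+1}).$$
Let $\varepsilon(t)=\varepsilon_n$ on the $n$th block. If $T$ lies in block $n+1$, successive conditioning and $G\ge1$ give
$$T\bigl(J^k_T-\alpha(k)\bigr)\le\log G(x)+\sum_{m\le n+1}\log C_m+4\int_0^T\varepsilon(t)\,dt .$$
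The sum is at most $\sum_{m\le n}T_m/m$, while $T\ge\sum_{m\le n}T_m$. So the right side is $o(T)$, uniformly in $k$ and $U^2$. This proves (c).

The first assertion of (ii) follows from Lemmas 3.2(c), 3.3 and 3.4. By Lemma 3.3(a), $\Lambda$ is the supremum of $\lambda$ over the nonempty set $\{\lambda\ge0\}$. For finite $\mathbb K$ it is attained, by Lemma 3.3(b).

Finally, $0\le\Lambda\le\beta$. By (ii), player 2 can guarantee $\Lambda-\varepsilon$ for every $\varepsilon>0$. By (iii) with $\alpha\equiv\Lambda$, player 1 can guarantee $\Lambda$. This proves (i). ∎

**Proof of Corollary 2.1.** Up to $O(1/T)$, the payoff is the maximum of the payoffs of the pairs $(k,l)$ of positive probability. Player 1 knows $l$ and uses an optimal control for $\Lambda_l$. Player 2 fixes an $l^*$ that maximizes $\Lambda_l$ and uses an optimal strategy for $\Lambda_{l^*}$. Each guarantees $\max_l\Lambda_l$. ∎

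**Proof of Theorem 2.2.** Let $\Lambda^+=\sup_p\lambda^+(p)$. The construction above, applied to $F^+_p$ and $\alpha\equiv\Lambda^+$, produces a control in $\mathfrak U_1$ that guarantees $\Lambda^+$. Conversely, let $U^1\in\mathfrak U_1$. The processes $v_k(X_t,U^1_t)$ in Lemma 3.4 then belong to $\mathfrak U_2$. Using the Dirichlet eigenfunctions of $F_p^+$, we get $\sup_{\mathbf U^2}\mathcal E_x\ge\lambda^+(p)$ for every $p$. This identifies the upper value.

Let $\mathbb K$ be finite. The lower value is at least $\Lambda$ by Theorem 2.1(ii). For the reverse inequality, fix $x$ and $\mathbf U^2$, and take the optimal control of Theorem 2.1. Let $m_n(\omega_1)$ be the value of $\sum_k\mathbb E^k_x[e^{\int_0^nc_k}]$ when its seed is frozen at $\omega_1$. Then
$$\int_0^1m_n(\omega_1)\,d\omega_1\le e^{(\Lambda+o(1))n}.$$
So, for almost every $\omega_1$, the series $\sum_ne^{-(\Lambda+\varepsilon)n}m_n(\omega_1)$ converges for all rational $\varepsilon>0$. The exponential costs increase with the horizon, since $c_k\ge0$. Freezing such an $\omega_1$ therefore gives a control in $\mathfrak U_1$ with $\mathcal E_x\le\Lambda$. ∎

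## 5. Proof of Theorem 2.3

In this section $\mathbb K$ is finite. Let $\mathcal D$ be the set of $p$ for which $\mathcal N(x,p)\ne\emptyset$ at every $x$. It contains every $\delta_k$, and $\lambda_0=-\infty$ outside it. Write $F_{p,\theta}$ for the operator $F_p$ with costs $\theta c_k$, and put
$$H_\theta(x,q)=\max_{\boldsymbol\nu}\min_u\Bigl(b^p\cdot q+c^p-\frac{I^p}{2\theta}\Bigr),\qquad H_0(x,q)=\max_{\boldsymbol\nu\in\mathcal N(x,p)}\min_u\,(b^p\cdot q+c^p).$$
For $V=e^{\theta\psi}$,
$$\frac{F_{p,\theta}V}{\theta V}=\tfrac12a^{ij}\partial_{ij}\psi+\frac\theta2|\sigma^{\mathsf T}\nabla\psi|^2+H_\theta(x,\nabla\psi).$$
The right side is nondecreasing in $\theta$. By (2.2), so is $\lambda_\theta(p)$.

**Lemma 5.1.** *We have $p\in\mathcal D$ if and only if $\lambda_\theta(p)\ge0$ for all $\theta\in(0,1]$.*

*Proof.* If $p\in\mathcal D$, then $F_{p,\theta}1\ge0$, and Lemma 3.3 gives $\lambda_\theta(p)\ge0$.

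Conversely, suppose $\lambda_\theta(p)\ge0$ for all $\theta$. Let $V^\theta$ be the eigenfunction of Lemma 3.2, rescaled so that $\max_{\mathcal B}V^\theta=1$. The local estimates in that lemma are uniform in $\theta\in(0,1]$. Outside $\mathcal B$ we have $(\mathcal L_k^{u,\nu}+\theta c_k)G^\theta\le-\theta\gamma_1G^\theta$. The proof of Lemma 3.2(c) therefore gives
$$V^\theta\le G^\theta. \tag{5.1}$$

As $\theta\downarrow0$ we have $\theta\lambda_\theta(p)\to0$. Along a subsequence, $V^\theta$ converges in $C^2_{\rm loc}$ to a function $V$ with $0<V\le1$, $\max_{\mathcal B}V=1$ and
$$\tfrac12a^{ij}\partial_{ij}V+\max_{\boldsymbol\nu}\min_u\bigl(b^p\cdot\nabla V-\tfrac12I^pV\bigr)=0 .$$
Since $I^p\ge0$, the strong maximum principle gives $V\equiv1$. Thus $\min_{\boldsymbol\nu}\max_uI^p=0$ at every $x$, which means that $p\in\mathcal D$. ∎

**Lemma 5.2.** *Let $p\in\mathcal D$. Then $\lambda_0(p)=\lim_{\theta\downarrow0}\lambda_\theta(p)$ for every initial state. Moreover, some non-revealing stationary strategy guarantees $\lambda_0(p)$ in the ergodic game with prior $p$.*

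*Proof.* Let $\mu=\lim_{\theta\downarrow0}\lambda_\theta(p)\ge0$. We have $H_0\le H_\theta\le H_1$. So on each ball, $|H_\theta(x,q)|\le C(1+|q|)$ and $H_\theta$ is Lipschitz in $q$, both uniformly in $\theta$. For fixed $(x,q)$, a maximizer $\boldsymbol\nu^\theta$ in $H_\theta$ satisfies $\max_uI^p(x,u,\boldsymbol\nu^\theta)\le C\theta$. Its limit points therefore lie in $\mathcal N(x,p)$, and $H_\theta\downarrow H_0$ pointwise.

With $V^\theta$ as in the previous proof, the function $w^\theta=(V^\theta-1)/\theta$ solves
$$\tfrac12a^{ij}\partial_{ij}w^\theta+V^\theta H_\theta(x,\nabla w^\theta/V^\theta)=\lambda_\theta(p)V^\theta .$$
This can be written as a linear equation with no zeroth order term, whose drift and right side are locally bounded uniformly in $\theta$. By (5.1),
$$w^\theta\le(G^\theta-1)/\theta\le G,\qquad\max_{\mathcal B}w^\theta=0 .$$
Apply the inhomogeneous Harnack inequality [16, Theorems 9.20 and 9.22] to $\max_{\bar B_{2R}}G-w^\theta$ in $B_{2R}$, for large $R$. It shows that $w^\theta$ is bounded on $B_R$ uniformly in $\theta$.

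By the interior $W^{2,q}$ estimates with $q>d$, a subsequence converges in $C^1_{\rm loc}$ and weakly in $W^{2,q}_{\rm loc}$. Since $V^\theta\to1$, the limit $w$ satisfies
$$\tfrac12a^{ij}\partial_{ij}w+H_0(x,\nabla w)=\mu\quad\text{a.e.},\qquad w\le\log G. \tag{5.2}$$

The correspondence $\mathcal N(\cdot,p)$ has a closed graph and nonempty compact values, so (5.2) has an outer maximizing selector $v$. Under $v$ and any $U^1$, all types in $\operatorname{supp}p$ induce the same law, with expectation $\mathbb E_x$. The Itô–Krylov formula [19, Section 2.10], Jensen's inequality and (3.2) give
$$w(x)+\mathbb E_x\int_0^{T\wedge\tau_R}(\mu-c^p)\,dt\le\mathbb E_x\,w(X_{T\wedge\tau_R})\le\log\bigl(G(x)+\beta T\bigr).$$
Let $R\to\infty$ and divide by $T$. This shows that $v$ guarantees $\mu$, so $\lambda_0(p)\ge\mu$.

For the reverse inequality, let $v$ be any non-revealing stationary strategy, and fix $\theta$ and $\varepsilon>0$. Let player 1 use a selector $u(x)$ minimizing $\mathcal A_p^{u,v(x)}V^\theta$, with costs $\theta c_k$. Along this pair $I^p=0$. For small $\delta$, the function $\Psi=V^\theta+\delta\widehat G\ge\delta$ then satisfies
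$$\tfrac12a^{ij}\partial_{ij}\Psi+b^p\cdot\nabla\Psi+\theta c^p\Psi\le\theta(\lambda_\theta(p)+\varepsilon)\Psi .$$
Itô's formula and Fatou's lemma give
$$\mathbb E_x\,e^{\theta\int_0^Tc^p\,dt}\le\delta^{-1}\Psi(x)\,e^{\theta(\lambda_\theta(p)+\varepsilon)T}.$$
By Jensen's inequality, $\lambda_0(p)\le\lambda_\theta(p)+\varepsilon$. Hence $\lambda_0(p)\le\mu$. ∎

**Proof of Theorem 2.3.** The first assertion is contained in Lemma 5.2.

*Player 2.* By Lemmas 3.3(b), 5.1 and 5.2, the set $\mathcal D$ is compact, and $\lambda_0$ is nonnegative, bounded and upper semicontinuous on it. The set $\{(p,t):p\in\mathcal D,\ 0\le t\le\lambda_0(p)\}$ therefore has a compact convex hull. It follows that there is a finite convex combination
$$\pi=\sum_nm_np^n,\qquad p^n\in\mathcal D,\qquad\sum_nm_n\lambda_0(p^n)=\operatorname{Cav}\lambda_0(\pi).$$
We use the splitting procedure of [5]. Type $k$ uses its seed to choose $n$ with probability $m_np^n_k/\pi_k$. It then follows the strategy $v^n$ given by Lemma 5.2 for $p^n$. The payoff equals
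$$\sum_nm_n\sum_kp^n_kA^k_T(x,U^1,v^n_k),$$
so this strategy guarantees $\operatorname{Cav}\lambda_0(\pi)$.

*Player 1.* Since $\pi$ lies in the relative interior of the simplex, there is $\alpha\in\mathbb R^{\mathbb K}$ with
$$\langle\pi,\alpha\rangle=\operatorname{Cav}\lambda_0(\pi),\qquad\langle p,\alpha\rangle\ge\lambda_0(p)\quad\text{for all }p .$$
In particular, $\alpha(k)\ge\lambda_0(\delta_k)\ge0$.

Fix $\varepsilon\in(0,1)$. The sets $\{p:\lambda_\theta(p)\ge\langle p,\alpha\rangle+\varepsilon\}$ are compact by Lemma 3.3(b), and they decrease as $\theta\downarrow0$. By Lemmas 5.1 and 5.2 their intersection is empty. Thus, for some $\theta>0$,
$$\lambda_\theta(p)\le\langle p,\alpha\rangle+\varepsilon\qquad\text{for all }p. \tag{5.3}$$
Together with $\lambda_\theta\ge\lambda_0$, this shows that $\operatorname{Cav}\lambda_\theta(\pi)\downarrow\operatorname{Cav}\lambda_0(\pi)$.

The inequalities (3.2) remain true for the costs $\theta c_k$. By (5.3), Lemma 4.3 applies to these costs, with $\theta(\alpha+\varepsilon)$ in place of $\alpha$ and $\theta\varepsilon$ in place of $\varepsilon$. Jensen's inequality then gives a control and a constant $C'_\varepsilon$ such that
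$$\mathbb E^k_x\int_0^Tc_k\,dt\le(\alpha(k)+5\varepsilon)T+C'_\varepsilon G(x)\qquad\text{for all }T,\ x,\ k\text{ and }U^2 .$$

By (3.2), $\sup_t\mathbb E^k_xG(X_t)\le G(x)+\beta/\gamma_1$ under all controls. Use the controls for $\varepsilon_n=1/(n+1)$ on consecutive blocks of lengths $n(1+C'_{\varepsilon_n}+C'_{\varepsilon_{n+1}})$. Summing over the blocks, as in the proof of Theorem 2.1, gives
$$\limsup_{T\to\infty}\sup_{U^2}A^k_T\le\alpha(k)\qquad\text{for all }k\text{ and }x .$$
This control guarantees $\langle\pi,\alpha\rangle=\operatorname{Cav}\lambda_0(\pi)$. ∎
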